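\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\fro}[1]{\lVert #1 \rVert_F}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\low}{\mathcal{L}}

\title{A short proof of the backward error bound for\\
rank-structured Chebyshev rootfinding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casulli and Robol compute the roots of a polynomial $p$ of degree $n$, monic in
the Chebyshev basis, by a rank-structured QR iteration, and bound the backward
error on the coefficients in terms of a computable parameter $\hat\gamma_j(p)$.
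We give a short, self-contained proof of their theorem. Under the standard
assumptions on rounding and deflation, a run that terminates within $N\ge n$
elementary steps returns the exact roots of a polynomial $p+\delta p$ with
$\norm{\delta p}\le c\,(nN)^{5/2}(1+\hat\gamma_j(p))\norm{p}\epsilon_m$, where
$c$ is an absolute constant and $\epsilon_m$ is the unit roundoff. The summand
$1$, absent from the original statement, cannot be dropped. The proof rests on
the observation that the lower triangle of the rank-one part can only grow
through the small diagonal block being rotated. It makes no use of the
Hessenberg form, handles single shifts, double shifts and aggressive early
deflation together, and discards no higher order terms.
\end{abstract}

\section{Introduction}

The roots of a polynomial $p$ given in the Chebyshev basis are usually found by
running the QR iteration \cite{francis} on its colleague matrix \cite{good}.
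This matrix has the form $F+uv^*$ with $F$ Hermitian, and unitary similarities
preserve that form. Eidelman, Gemignani and Gohberg \cite{egg} used this to
carry out the iteration in $\mathcal O(n^2)$ operations and $\mathcal O(n)$
memory.

A small backward error on the matrix is not enough for a small backward error on
$p$. For a general stable eigensolver one only obtains a bound proportional to
$\norm{p}^2$, both in the monomial basis \cite{em} and in the Chebyshev basis
\cite{nn,np}. Aurentz et al.\ \cite{amrvw} obtained a bound linear in
$\norm{p}$ for companion matrices, by following the errors on the unitary and
rank-one parts separately. Noferini, Robol and Vandebril \cite{nrv} proved that,
to first order, small relative errors on each of $F$, $u$ and $v$ give a linear
bound for colleague matrices too.

Casulli and Robol \cite{cr} added aggressive early deflation (AED) \cite{bbm}
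and parallel bulge chasing to the method of \cite{egg}. Their main theorem
\cite[Theorem~3.7]{cr} states that the computed eigenvalues are the roots of
$p+\delta p$, with
\begin{equation}\label{eq:cr}
  \norm{\delta p}\lesssim\hat\gamma_j(p)\,\norm{p}\,\epsilon_m .
\end{equation}
Here $\hat\gamma_j(p)$ measures the size reached by $uv^*$ near the diagonal
during the run, and $j\in\{1,2\}$ is the number of shifts. The proof in
\cite{cr} estimates the error on $F$ entry by entry, according to the position
of the entry relative to the Hessenberg band. It then invokes the result of
\cite{nrv}, which in turn needs expansions of determinants and adjugates, a
bound on an inverse Vandermonde matrix, and estimates for sums over Chebyshev
points. Later, Serkh and Rokhlin \cite{sr} designed a different, explicit QR
algorithm whose bound has no amplification factor. Their analysis also relies on
\cite{nrv}, and does not cover the iteration of \cite{cr}.

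\subsection{Main contributions}

We prove \eqref{eq:cr}, with the necessary replacement of $\hat\gamma_j(p)$ by
$1+\hat\gamma_j(p)$ (Remark~\ref{rem:one}), for every terminating run under the
standard Assumption~\ref{ass}. No result of \cite{cr}, \cite{egg} or \cite{nrv}
is used. The only error analysis that we quote is the textbook one for a single
Givens rotation.

The idea is as follows. The algorithm stores the lower triangle of $F+uv^*$, and
the lower triangle of $uv^*$ starts with a single nonzero entry. A rotation
preserves the Frobenius norm of that triangle, except for what it exchanges
across the diagonal inside the block where it acts, and that block has norm at
most $\hat\gamma_j(p)$. So the lower triangle of $uv^*$ stays small however large
$\norm{v}$ is (Lemma~\ref{lem:rankone}). The lower triangle of $F$ is then a
difference of two accurately updated matrices of moderate size, and the upper
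triangle of $F$ is its mirror image.

This argument does not depend on the sparsity pattern, so bulges, AED spikes and
deflations need no separate estimates. It also accounts for the fact that
rounding makes the diagonal of $F$ slightly nonreal. To pass from the matrix to
the polynomial we use one exact identity in place of the first order theory of
\cite{nrv}.

Several ingredients come from earlier work. The division into a matrix estimate
and a polynomial estimate goes back to \cite{amrvw,nrv}. Controlling the error
on $F$ through its lower triangle is the approach of \cite{cr}, and norms of
triangular parts appear in \cite{sr}, whose Lemma~2.3 is a relative of
\eqref{eq:commute} below. Evaluating a rank-one determinant formula at the
extrema of $T_n$ is taken from \cite{nrv}.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\fro{\cdot}$
for the Frobenius norm. For a polynomial, $\norm{p}$ is the Euclidean norm of all
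its Chebyshev coefficients, and \emph{monic} means that the coefficient of $T_n$
is $1$. The unit roundoff is $\epsilon_m$. Constants in $\mathcal O(\epsilon_m)$
are absolute. As in \cite{cr}, the symbol $\lesssim$ hides a polynomial in $n$,
under the assumption that the number of rotations is polynomial in $n$.

The lower triangle of $X$, diagonal included, is $\low(X)$. A \emph{window} is a
possibly empty set $W$ of consecutive indices, and $\low_W(X)$ is obtained from
$X$ by keeping the lower triangle and the block $X_{W,W}$ and zeroing the rest. A
matrix \emph{acts on $W$} if it agrees with the identity outside $W\times W$. For
the partition of the indices into $W$ and singletons, such a matrix is block
diagonal, while $\low_W$ takes the block lower triangular part. Hence
\begin{equation}\label{eq:commute}
  \low_W(UXV^*)=U\,\low_W(X)\,V^*\qquad\text{if $U$ and $V$ act on $W$.}
\end{equation}

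\section{Structured QR iteration}\label{sec:qr}

Let $p=T_n+\sum_{i<n}p_iT_i$, with $n>j$. Its colleague matrix is $C=F+uv^*$,
where
\[
  F=\frac12\begin{bmatrix}
    0&1\\ 1&\ddots&\ddots\\ &\ddots&0&1\\ &&1&0&\sqrt2\\ &&&\sqrt2&0
  \end{bmatrix},\qquad u=e_1,\qquad
  v^*=-\frac12\begin{bmatrix}p_{n-1}&\cdots&p_1&\sqrt2\,p_0\end{bmatrix}.
\]
With $\phi=[T_{n-1},\dots,T_1,T_0/\sqrt2]^T$, the three-term recurrence and the
definition of $v$ give
\begin{equation}\label{eq:phi}
  (xI-F)\phi(x)=\tfrac12T_n(x)\,u,\qquad
  v^*\phi(x)=\tfrac12\bigl(T_n(x)-p(x)\bigr).
\end{equation}
Thus the eigenvalues of $F$ are the roots of $T_n$, and
$2^{n-1}\det(xI-F)=T_n(x)$. In particular $\fro{F}\le\sqrt n$. We also note that
$\norm{v}\le\norm{p}$.

\subsection{Structure preservation}

The iteration of \cite{cr} stores two vectors $u,v$ and the few nonzero entries
of $\low(A)$, where $A$ is the current matrix. These are the diagonal, the
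subdiagonal, the bulges and, during AED, one partial column called the spike. The
remaining entries are defined by
\begin{equation}\label{eq:upper}
  A_{il}=\conj{A_{li}}+u_i\conj{v_l}-\conj{u_l}v_i,\qquad i<l .
\end{equation}
We call a triple $(A,u,v)$ that satisfies \eqref{eq:upper} exactly a
\emph{state}. Equivalently, $A-uv^*$ is Hermitian except possibly on its
diagonal. The stored data always define a state, whatever rounding errors they
contain.

To apply a rotation on a window $W$, the algorithm computes the missing entries
of $A_{W,W}$ from \eqref{eq:upper}.\footnote{The $(1,3)$ entry of the block
displayed in \cite[(2.10)]{cr} lacks the conjugate of the bulge entry. We read
this as a misprint, since without that term the update is not a similarity even
in exact arithmetic.} It then rotates the rows and columns of $\low_W(A)$ indexed
by $W$, keeps the lower triangle of the result, and rotates $u_W$ and $v_W$. The
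single shift iteration does this with one Givens rotation and $|W|=2$. The double
shift iteration uses a pair of rotations and $|W|=3$. AED consists of such
updates and of deflations. Parallel chasing performs updates on disjoint data, so
it gives the same result as a sequential run.

\subsection{Rounding errors in one step}

\begin{assumption}\label{ass}
Floating point operations obey the standard model, without underflow or overflow.
An entry below the diagonal is deflated only if its modulus is at most
$\epsilon_m$ times the sum of the moduli of two diagonal entries. Any $2\times2$
diagonal blocks left by the double shift iteration are solved by a backward
stable routine.
\end{assumption}

Both the classical deflation test and the AED test \cite[(2.13)]{cr} are of this
kind. All the operations of the algorithm fit the following description.

\begin{definition}\label{def:step}
A transition between states $(A,u,v)\to(A',u',v')$ is an \emph{$\epsilon$-step}
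with window $W$ if there are matrices $G,U,V$ acting on $W$, with $G$ unitary,
such that
\begin{gather}
  u'=Uu,\qquad v'=Vv,\qquad
  \norm{U-G}\le\epsilon,\qquad\norm{V-G}\le\epsilon,\label{eq:stepuv}\\
  \fro{\low(A'-GAG^*)}\le
  \epsilon\bigl(\fro{\low(A)}+\norm{u_W}\norm{v_W}\bigr).\label{eq:stepA}
\end{gather}
\end{definition}

\begin{lemma}\label{lem:model}
Under Assumption~\ref{ass}, a terminating run is a sequence of $\epsilon$-steps,
with $\epsilon=\mathcal O(\epsilon_m)$ and windows of at most $j+1$ indices. It
leads from $(C,u,v)$ to a state whose matrix is upper triangular, with the
computed eigenvalues on its diagonal.
\end{lemma}

\begin{proof}
Let $\mu=\fro{\low(A)}+\norm{u_W}\norm{v_W}$. Applying a computed Givens rotation
to a vector $y\in\mathbb C^2$ returns $(G+\Delta)y$, where $G$ is the exact
rotation and $\norm{\Delta}=\mathcal O(\epsilon_m)$; see
\cite[Lemmas~19.7 and~19.8]{higham}, and \cite[Section~3.6]{higham} for complex
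arithmetic. This gives \eqref{eq:stepuv} for one or two rotations. By
\eqref{eq:upper}, the matrix $\low_W(A)$ has Frobenius norm at most $2\mu$ and is
formed with error $\mathcal O(\epsilon_m)\mu$. So $G\low_W(A)G^*=\low_W(GAG^*)$
is computed with error $\mathcal O(\epsilon_m)\mu$, including the annihilated
entries that are stored as zeros. This gives \eqref{eq:stepA}.

Deflating an entry is a step with $G=I$ and $W=\emptyset$. The initial rounding
of $C_{n,n-1}$ and $v_n$ is a step with $G=I$ and $W=\{n\}$. Finally, the
computed eigenvalues of a remaining $2\times2$ block $A_{W,W}$ are exact for
$A_{W,W}+\Delta$, with $\fro{\Delta}=\mathcal O(\epsilon_m)\mu$. We record this
as one more step, in which $U=V=G$ brings $A_{W,W}+\Delta$ to Schur form.
\end{proof}

\section{Stability analysis}

We number the states of a run as $(A^{(k)},u^{(k)},v^{(k)})$, $0\le k\le N$, and
let $W_k$ be the window of the step leaving state $k$. Adding idle steps if
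needed, we take $N\ge n$. We set
\[
  M^{(k)}=u^{(k)}(v^{(k)})^*,\qquad F^{(k)}=A^{(k)}-M^{(k)},\qquad
  \gamma=\max\Bigl\{|v_1|,\ \max_{k<N}\fro{M^{(k)}_{W_k,W_k}}\Bigr\},
\]
and note that $\fro{(uv^*)_{W,W}}=\norm{u_W}\norm{v_W}$. The parameter of
\cite{cr} is the following.

\begin{definition}[from \cite{cr}]
The number $\hat\gamma_j(p)$ is the largest value of
\[
  \norm{u_{i:\min\{i+j+1,\,n\}}}\cdot\norm{v_{\max\{1,\,i-1\}:i+j}},
  \qquad 1\le i\le n-j,
\]
over all the pairs of vectors $u,v$ stored during the run.
\end{definition}

Every window lies in some set $\{i,\dots,i+j\}$. Moreover $u=e_1$ initially, and
the final $2\times2$ blocks are disjoint. Therefore
\begin{equation}\label{eq:gamma}
  \gamma\le\hat\gamma_j(p).
\end{equation}

\subsection{Stability as an eigensolver}

The next two lemmas hold for any sequence of $N\ge n$ $\epsilon$-steps that
starts at $(C,u,v)$.

\begin{lemma}\label{lem:rankone}
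If $N\epsilon\le1/6$, then $\fro{\low_{W_k}(M^{(k)})}\le2\sqrt N\gamma$ for all
$k<N$.
\end{lemma}

\begin{proof}
Let $s_k=\fro{\low(M^{(k)})}^2+\gamma^2$, so that
$\fro{\low_{W_k}(M^{(k)})}^2\le s_k$. Since $M^{(k+1)}=UM^{(k)}V^*$, identity
\eqref{eq:commute} gives
\[
  \fro{\low(M^{(k+1)})}\le\fro{U\,\low_{W_k}(M^{(k)})\,V^*}
  \le(1+\epsilon)^2\sqrt{s_k}.
\]
Hence $s_{k+1}\le(1+\epsilon)^4s_k+\gamma^2$. As $u=e_1$, we have
$s_0=|v_1|^2+\gamma^2\le2\gamma^2$. It follows that
$s_k\le(1+\epsilon)^{4k}(k+2)\gamma^2\le4N\gamma^2$ for $k<N$.
\end{proof}

\begin{lemma}\label{lem:matrix}
If $\theta:=18N^{5/2}(1+\gamma)\epsilon\le1$, then $A^{(N)}$ is unitarily similar
to $F+\delta F+(u+\delta u)(v+\delta v)^*$, where
\begin{equation}\label{eq:theta}
  \fro{\delta F}\le\theta,\qquad\norm{\delta u}\le\theta,\qquad
  \norm{\delta v}\le\theta\norm{v}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=9\sqrt N(1+\gamma)\epsilon$, so that $N(N+1)\eta\le\theta$. Let $Q_k$
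be the product of the first $k$ unitary matrices $G$, the latest on the left. The
matrix $S^{(k)}=F^{(k)}-(F^{(k)})^*$ is diagonal by \eqref{eq:upper}. We show by
induction that
\begin{equation}\label{eq:induction}
  \fro{F^{(k)}-Q_kFQ_k^*}\le k(k+1)\eta,\qquad\fro{S^{(k)}}\le2k\eta .
\end{equation}
Both left-hand sides vanish for $k=0$. Assume \eqref{eq:induction} for some
$k<N$, so that $\fro{F^{(k)}}\le\sqrt n+1\le2\sqrt N$. The error made in the next
step is
\[
  Y=F^{(k+1)}-GF^{(k)}G^*
   =\bigl(A^{(k+1)}-GA^{(k)}G^*\bigr)-\bigl(UM^{(k)}V^*-GM^{(k)}G^*\bigr).
\]
We bound the lower triangle of the first bracket by \eqref{eq:stepA}, and that of
the second by \eqref{eq:commute} and \eqref{eq:stepuv}. With
Lemma~\ref{lem:rankone} this gives
\[
  \fro{\low(Y)}\le
  \epsilon\bigl(\fro{F^{(k)}}+\fro{\low(M^{(k)})}+\gamma\bigr)
  +3\epsilon\,\fro{\low_{W_k}(M^{(k)})}\le\eta .
\]
The rest follows from the identity $Y-Y^*=S^{(k+1)}-GS^{(k)}G^*$. Its diagonal
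gives $\fro{S^{(k+1)}}\le\fro{S^{(k)}}+2\eta$. Since $S^{(k+1)}$ is diagonal, the
identity also shows that $Y$ and $Y^*-GS^{(k)}G^*$ agree above the diagonal. So
$\fro{Y}\le2\eta+\fro{S^{(k)}}\le2(k+1)\eta$, which completes the induction.

Now take $\delta F=Q_N^*F^{(N)}Q_N-F$, $\delta u=Q_N^*u^{(N)}-u$ and
$\delta v=Q_N^*v^{(N)}-v$. The bound on $\delta F$ is \eqref{eq:induction}. By
\eqref{eq:stepuv}, the relative sizes of $\delta u$ and $\delta v$ are at most
$(1+\epsilon)^N-1\le2N\epsilon\le\theta$.
\end{proof}

\subsection{Stability as a polynomial rootfinder}

We compare polynomials at the points $x_k=\cos(k\pi/n)$, $0\le k\le n$. For
$r=\sum_{i\le n}r_iT_i$, discrete orthogonality \cite[Section~4.6]{mh} gives
\begin{equation}\label{eq:parseval}
  \langle r\rangle^2:=\frac1n\sideset{}{''}\sum_{k=0}^n|r(x_k)|^2
  =|r_0|^2+|r_n|^2+\frac12\sum_{i=1}^{n-1}|r_i|^2 ,
\end{equation}
where the double prime halves the first and last terms. Thus
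$\langle r\rangle\le\norm{r}\le\sqrt2\,\langle r\rangle$.

\begin{lemma}\label{lem:poly}
Suppose that \eqref{eq:theta} holds and $\tau:=n^{5/2}\theta\le1/2$. Then the
monic polynomial
$q(x)=2^{n-1}\det\bigl(xI-F-\delta F-(u+\delta u)(v+\delta v)^*\bigr)$ satisfies
$\norm{q-p}\le43\,\tau\norm{p}$.
\end{lemma}

\begin{proof}
Fix $x=x_k$, so that $T_n(x)=\pm1$. The eigenvalues of $F$ are the cosines of the
odd multiples of $\pi/(2n)$, and their distance from $x$ is at least
$1-\cos(\pi/(2n))\ge n^{-2}$. Hence $R=(xI-F)^{-1}$ satisfies $\norm{R}\le n^2$.
Then $\fro{R\,\delta F}\le1/2$, and $\tilde R=(xI-F-\delta F)^{-1}$ exists, with
$\norm{\tilde R}\le2n^2$. Put
\[
  w=Ru,\qquad\tilde w=\tilde R(u+\delta u),\qquad\tilde v=v+\delta v,\qquad
  D=\det(I-R\,\delta F).
\]
By \eqref{eq:phi} we have $w=2\phi(x)/T_n(x)$, so $\norm{w}\le2\sqrt n$ and
$p(x)=T_n(x)(1-v^*w)$. The formula $\det(I-ab^*)=1-b^*a$ gives
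$q(x)=T_n(x)D(1-\tilde v^*\tilde w)$. Subtracting,
\begin{equation}\label{eq:identity}
  q(x)-p(x)=(D-1)\,p(x)+T_n(x)\,D\,(v^*w-\tilde v^*\tilde w).
\end{equation}
The moduli of the eigenvalues of $R\,\delta F$ sum to at most
$\sqrt n\,\fro{R\,\delta F}\le\tau$. So $|D-1|\le e^\tau-1\le2\tau$ and
$|D|\le2$. Next, $\tilde w-w=\tilde R(\delta u+\delta F\,w)$ has norm at most
$6\tau$, whence
\[
  |v^*w-\tilde v^*\tilde w|\le
  \norm{\delta v}\norm{w}+\norm{\tilde v}\norm{\tilde w-w}\le14\,\tau\norm{v}.
\]
Thus $|q(x)-p(x)|\le2\tau|p(x)|+28\tau\norm{p}$ at every $x_k$. The weights in
\eqref{eq:parseval} sum to $1$, so $\langle q-p\rangle\le30\tau\norm{p}$ and
$\norm{q-p}\le43\tau\norm{p}$.
\end{proof}

The theorem of Casulli and Robol follows by combining the lemmas.

\begin{theorem}\label{thm:main}
Let $p$ be monic of degree $n>j$ in the Chebyshev basis. Run the structured QR
iteration on its colleague matrix, with single ($j=1$) or double ($j=2$) shifts,
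and with or without AED and parallel chasing. Suppose that Assumption~\ref{ass}
holds and that the run terminates within $N\ge n$ steps. Then the computed
eigenvalues are the roots, with multiplicities, of a polynomial $p+\delta p$ such
that
\[
  \norm{\delta p}\le\kappa\norm{p},\qquad
  \kappa=c\,(nN)^{5/2}\bigl(1+\hat\gamma_j(p)\bigr)\epsilon_m ,
\]
where $c$ is an absolute constant. If $\kappa\le1$, then $p+\delta p$ can be
taken monic. In particular,
$\norm{\delta p}\lesssim(1+\hat\gamma_j(p))\norm{p}\epsilon_m$ when $N$ is
polynomial in $n$.
\end{theorem}

\begin{proof}
Take $\epsilon$ from Lemma~\ref{lem:model}, and let $q$ be the monic polynomial
whose roots are the computed eigenvalues, that is, the eigenvalues of $A^{(N)}$.
Let $\tau=18(nN)^{5/2}(1+\gamma)\epsilon$. By \eqref{eq:gamma} we have
$43\tau\le\kappa$ for a suitable absolute constant $c$.

If $\tau\le1/2$, which is the case when $\kappa\le1$, then
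Lemmas~\ref{lem:matrix} and~\ref{lem:poly} give $\norm{q-p}\le\kappa\norm{p}$,
and we take $p+\delta p=q$. Otherwise $\kappa>2$, and we take for $p+\delta p$
the multiple $(\norm{p}/\norm{q})\,q$, for which $\norm{\delta p}\le2\norm{p}$.
\end{proof}

\begin{remark}\label{rem:one}
The summand $1$ cannot be removed. For $p=T_3$ the vector $v$ is zero throughout
the run, so $\hat\gamma_j(p)=0$. Read literally, \eqref{eq:cr} would then say
that the irrational roots $\pm\sqrt3/2$ are computed exactly. The proof of
\cite[Lemma~3.6]{cr} bounds a sum of the form $\norm{F}+\hat\gamma_j(p)$ by a
multiple of $\hat\gamma_j(p)\norm{F}$, and so presupposes
$\hat\gamma_j(p)\gtrsim1$. In that range \eqref{eq:cr} and the last bound of
Theorem~\ref{thm:main} are the same statement.
\end{remark}

\section{Conclusions}

The backward error bound of \cite{cr} has been derived from the rounding error of
a single rotation, through a recurrence for the lower triangle of $uv^*$ and the
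identity \eqref{eq:identity}. The proof uses $\hat\gamma_j(p)$ only through
\eqref{eq:gamma}. Theorem~\ref{thm:main} therefore remains true with $\gamma$ in
its place, and it is enough to monitor $|v_1|$ and the product
$\norm{u_W}\norm{v_W}$ on the window being transformed. The factor $(nN)^{5/2}$
makes explicit a polynomial that \cite{cr} leaves unspecified. It is a worst-case
estimate, and we have not tried to optimize it.

\end{document}
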